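\documentclass[aps,pra,onecolumn,nofootinbib,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\alv}{\boldsymbol{\alpha}}
\newcommand{\thv}{\boldsymbol{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\id}{\mathds{1}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\TC}{\mathcal{T}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\rf}{\rho_{\rm fixed}}
\newcommand{\Pf}{\PP_{\rm fixed}}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Exponential concentration with exponentially many measurement outcomes:\\ a tight memory threshold}
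\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Exponential concentration is known to make the data from a parameterized quantum model indistinguishable from parameter-independent noise, provided that each measurement has polynomially many outcomes. Whether larger or entangled measurements can escape this conclusion was left open. We show that the answer depends on memory. Suppose that an estimator processes $N$ copies of an $n$-qubit state, using measurements with any number of outcomes, and carries $S$ bits and $Q$ qubits from one copy to the next. Under two moment conditions, which hold for every state 2-design, its estimate remains indistinguishable from noise until $S(Q+\log N)$ is of order $n^2$. Explicit 2-designs show that this threshold is tight up to a constant factor. The result contains the theorem for polynomially many outcomes, extends to adaptive sequences of estimates, and implies that training on such estimates is a random walk.
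\end{abstract}

\maketitle

\section{Introduction}

Variational quantum algorithms and quantum machine learning models access a parameterized state only through a finite number of measurement shots. For many architectures the expectation values of that state concentrate exponentially in the number of qubits $n$, a phenomenon known as a barren plateau~\cite{mcclean,larocca}. Shot noise then hides the signal from gradient-based optimizers, gradient-free optimizers~\cite{arrasmith} and kernel methods~\cite{thanasilp}.

Aghaei Saem, Tafreshi, Holmes and Thanasilp~\cite{source} gave this obstruction a general form. Suppose that the outcome probabilities of a Positive Operator-Valued Measure (POVM) concentrate exponentially and that the POVM has \emph{polynomially many elements}. Their main theorem says that, for almost all parameter values, polynomially many shots cannot be told apart from samples of a fixed distribution. They leave open whether POVMs with exponentially many elements, or entangled POVMs, can avoid this. The question matters because a device returns full bitstrings. A statistic that compares bitstrings from different shots does not in general factor through a polynomial POVM.

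In this work we remove the restriction on the number of outcomes and allow measurements that are entangled across copies. Some other restriction must take its place: random stabilizer states are exponentially concentrated, yet $\OC(n)$ single-copy measurements detect their structure~\cite{hinsche}. We show that the relevant resource is the memory used while one estimate is being formed. If a state 2-design is measured $N$ times by an estimator with $S$ bits and $Q$ qubits of memory, then the estimate is, on average over the parameters, within total variation distance
\begin{equation}\label{eq:design}
6N\,8^{Q}\;2^{-n^2/(128S+64n)}
\end{equation}
of a parameter-independent random variable (Theorem~\ref{thm:main}). The estimate and the classical feedback to each measurement may each be $n/4$ bits long. Conversely, we construct exact 2-designs from which $S\in\OC(n^2/(Q+\log N))$ bits extract a bit of the parameters almost perfectly (Theorem~\ref{thm:converse}). With polynomially many shots and no quantum memory, the threshold is therefore $\Theta(n^2/\log n)$ bits.

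Three lines of earlier work are close to ours. The first bounds training through statistical queries~\cite{anschuetz,nietner}. Such bounds transfer to algorithms that extract few bits from each sample~\cite{svw,feldman}, which is the regime of polynomial POVMs. The second is the theory of quadratic memory lower bounds started by Raz~\cite{raz16,raz17,grt}. It has been extended to distinguishing problems~\cite{gkr,planted}, continuous models~\cite{highdim}, hybrid memory~\cite{lrz} and, for parity learning, fully quantum memory~\cite{qparity}. In those works the samples are classical. Here they are quantum states that interact coherently with the memory, and the two kinds of memory enter the threshold as a product. The third line bounds quantum memory for quantum samples while leaving classical memory unlimited~\cite{cchl,cgy,as,tao}. By the stabilizer example, no bound in that model can go beyond $\OC(n)$ copies for all 2-designs. Designs are also known to fool certain shallow circuits~\cite{sun}, whereas we do not limit computation at all. Our proof borrows the truncation strategy of Refs.~\cite{raz17,grt}.

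Lastly, the memory bound applies only within one estimate. Finished estimates may be stored and processed without limit and may determine all later measurements (Corollary~\ref{cor:post}). This extends the random-walk theorem of Ref.~\cite{source} to the new estimators (Corollary~\ref{cor:walk}).

\section{Framework}\label{sec:framework}

Let $\rho(\alv)$ be an $n$-qubit state that depends on variables $\alv\sim\mathcal D$, such as trainable parameters or input data. Logarithms are to base 2. An \emph{instrument} is a finite family of completely positive (CP) maps whose sum preserves the trace.

\begin{definition}[Estimator]\label{def:estimator}
An $(N,S,Q,R)$-estimator has a classical memory with $2^S$ values and a register of $Q$ qubits, both in fixed initial states. For $t=1,\dots,N$ it does the following.
\begin{enumerate}
\item The memory value $v$ selects one of at most $R$ instruments available at step $t$.
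\item That instrument acts jointly on the register and a fresh copy of $\rho(\alv)$. It returns the register and an outcome $x$ from a finite set of any size.
\item An arbitrary instrument, depending on $(t,v,x)$, acts on the register. Its outcome is the new memory value.
\end{enumerate}
The estimate is a function of the final memory value and takes at most $R$ values. Its distribution is denoted by $\PP_{\alv}$.
\end{definition}

For $Q=0$, item 2 is an arbitrary POVM and item 3 is an arbitrary randomized update. Only information carried between shots counts as memory. Random measurement bases are part of the POVM and do not count towards $R$. We will allow $R$ to be exponential in $n$.

A \emph{procedure} runs $N_\ell$ estimators in sequence. It chooses each estimator, and the family of states to which it is applied, as an arbitrary function of the earlier estimates and of a random seed independent of $\alv$. Its \emph{transcript} consists of the seed and all the estimates. The following are examples.

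\medskip
\textbf{Polynomial POVMs.} One shot of a POVM $\MC$, reported in full, is an estimator with $N=1$ and $R=|\MC|$. Arbitrary post-processing of many such shots, as in Ref.~\cite{source}, is thus post-processing of a transcript.

\medskip
\textbf{Nonlinear statistics of bitstrings.} A running average of any function of blocks of $r$ bitstrings, kept to $\OC(n)$ bits, uses $S\in\OC(rn)$. This includes kernels evaluated on consecutive pairs of samples and collision counts within blocks. The same memory suffices to keep the $r$ best bitstrings seen so far.

\medskip
\textbf{Entangled measurements.} SWAP tests and Bell measurements between $Q$-qubit subsystems of different copies are covered. So is a probe that remains coherent over all $N$ shots.

\section{Exponential concentration}

With exponentially many outcomes, each probability may be close to a fixed value simply because it is tiny. We therefore ask that all events concentrate, and that probabilities rarely exceed their reference values by a large factor.

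\begin{definition}[Event concentration and flatness]\label{def:conc}
Let $b>0$. The family $\rho(\alv)$ is $(b,\kappa)$-concentrated around a state $\rf$ if, for all $0\le M\le\id$,
\begin{align}
\E_{\alv}\big|\Tr[M\rho(\alv)]-\Tr[M\rf]\big|&\le 2^{-b}\;,\label{eq:conc}\\
\E_{\alv}\big(\Tr[M\rho(\alv)]\big)^2&\le\kappa\,\big(\Tr[M\rf]\big)^2\;.\label{eq:flat}
\end{align}
\end{definition}

Both conditions can be checked by the second-moment calculations commonly used to establish barren plateaus. Exact 2-designs have $b=n/2$ and $\kappa=2$. Designs with exponentially small relative error have $b\in\Omega(n)$ and $\kappa\le4$ (Lemma~\ref{lem:design}).

If only one POVM $\MC=\{M_x\}$ is measured, with probabilities $p_x(\alv)$ and reference distribution $\mu_x$, we may replace the two states by $\sum_xp_x(\alv)\ket x\bra x$ and $\sum_x\mu_x\ket x\bra x$. By convexity, Eq.~\eqref{eq:conc} then needs to be checked only for sets of outcomes. By Minkowski's inequality, Eq.~\eqref{eq:flat} needs to be checked only for single outcomes.

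Let $\Pf$ be the distribution of the estimate when every copy of $\rho(\alv)$ is replaced by $\rf$. Let $\tv$ denote total variation distance.

\begin{theorem}[Indistinguishability for any number of outcomes]\label{thm:main}
Let $\rho(\alv)$ be $(b,\kappa)$-concentrated. Every $(N,S,Q,R)$-estimator with $R\le2^{b/2}$ satisfies
\begin{equation}\label{eq:main}
\E_{\alv}\,\tv(\PP_{\alv},\Pf)\;\le\;3\kappa N\,8^{Q}\;2^{-\frac{b^2}{32(S+b)}}\;.
\end{equation}
For $N=1$ and $Q=0$, the bound $2R\,2^{-b}$ holds for every $R$ under Eq.~\eqref{eq:conc} alone.
\end{theorem}

The bound survives adaptivity between estimates and any later processing.

\begin{corollary}[No post-processing, informal]\label{cor:post}
Let $b\in\Omega(n)$ and $R\le 2^{b/2}$, and let $\kappa$, $N$ and $N_\ell$ be polynomial in $n$. Suppose that $(S+n)(Q+\log n)\in o(n^2)$. Then, with probability $1-n^{-\omega(1)}$ over $\alv$, no test distinguishes the transcript of a procedure from an $\alv$-independent one with advantage above $n^{-\omega(1)}$, even if the test knows $\alv$. Both errors are exponentially small when $S\in\OC(n)$ and $Q\in o(n)$.
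\end{corollary}

The main theorem of Ref.~\cite{source} is the case of one shot per estimator. Its hypothesis is $\Pr_{\alv}(|p_x(\alv)-\mu_x|\ge\delta)\le\beta/\delta^2$ for all $x$ and $\delta$. Integrating over $\delta$ gives $\E_{\alv}|p_x(\alv)-\mu_x|\le2\sqrt\beta$, so Eq.~\eqref{eq:conc} holds with $2^{-b}=|\MC|\sqrt\beta$. By the last sentence of Theorem~\ref{thm:main} and the formal version of Corollary~\ref{cor:post}, the full record of $N_\ell$ shots is within expected distance $2N_\ell|\MC|^2\sqrt\beta$ of fixed samples. This is exponentially small in the regime of that theorem.

\begin{corollary}[Random walk, informal]\label{cor:walk}
Under the conditions of Corollary~\ref{cor:post}, consider training from uniformly random angles, with each update a fixed function of estimates taken at fixed shifts of the current point. The whole trajectory is indistinguishable from a random walk whose increments are independent of the starting point.
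\end{corollary}

Formal statements and proofs are in Appendix~\ref{app:proof}. The idea is to show that, after discarding a small amount of probability, a memory value reached with probability $\pi$ on $\rf$ is reached with probability at most $\pi^{1-1/k}$ on $\rho(\alv)$. Summing over memory values then costs a factor $2^{S/k}$ instead of $2^S$. Flatness lets us take $k$ of order $b/(Q+\log(\kappa N))$, which produces the quadratic threshold.

Above the threshold, concentration can be overcome.

\begin{theorem}[Tightness, informal]\label{thm:converse}
Let $N\ge n^2$ and $Q+\log N\le n/1000$. There are an exact 2-design $\rho(\alv)$ and an estimator with $S\in\OC(n^2/(Q+\log N))$ that outputs a roughly balanced bit of $\alv$ with probability $1-\OC(2^{-n})$. Hence the least classical memory that overcomes concentration on some 2-design is
\begin{equation}\label{eq:threshold}
S^*\in\Theta\!\left(\frac{n^2}{Q+\log N}\right).
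\end{equation}
\end{theorem}

The construction is in Appendix~\ref{app:converse}. For $Q=0$ it repeats a single POVM, so it lies exactly in the setting left open in Ref.~\cite{source}.

\section{Practical guidelines}

The results give the following test for a method that uses full bitstrings or several copies.
\begin{enumerate}
\item Split the method into estimators. Note the length of each estimate and of the feedback used within it.
\item Count the bits and qubits carried between shots. Any implementation with the same output distribution may be used for this count.
\item Compute $b$ and $\kappa$. If $R\le2^{b/2}$ and $N_\ell$ times the right-hand side of Eq.~\eqref{eq:main} is small, the method does not overcome concentration.
\end{enumerate}

\paragraph*{Subtlety regarding the hypotheses.}
Event concentration is necessary, since the indicator of an event is a one-shot estimator. A limit on the length of the estimate is also necessary. One full computational-basis outcome of a Haar-random state has expected distance tending to $1/e$ from the uniform distribution.

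Flatness cannot be dropped either. Let $q=2^{n/2}$ and let $p_x(\alv)$ be uniform on a random affine line in $\FF_q^2$. Two distinct random points of this line form a uniformly random pair of distinct points of the plane. Every event therefore has variance at most $1/(4q)$, so Eq.~\eqref{eq:conc} holds with $b=n/4$. Yet two shots and $\OC(n)$ bits identify the line with probability $1-1/q$.

\medskip
\paragraph*{Subtlety regarding feedback.}
Within one estimator, Theorem~\ref{thm:main} lets the classical memory choose among $2^{b/2}$ measurements per shot. We do not prove Eq.~\eqref{eq:main} when every memory value may have its own measurement. Higher moments remove this restriction. For $(n+1)$-designs we obtain indistinguishability with unrestricted feedback and exponentially many shots (Corollary~\ref{cor:higher}).

\section{Discussion}

The number of outcomes does not by itself decide whether a measurement can overcome exponential concentration. For 2-designs and polynomially many shots, an estimator in our framework that holds $o(n/\log n)$ bitstrings at a time returns noise, however it processes them. Some 2-designs are overcome with the equivalent of $\OC(n/\log n)$ bitstrings. Entangled measurements help by a definite amount: in Eq.~\eqref{eq:threshold}, one qubit of memory is worth a constant factor in the number of shots.

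Our converse is an existence statement. It shows that second moments cannot certify a stronger conclusion, but it does not show that a given ansatz becomes trainable above the threshold. The optimal constant in Eq.~\eqref{eq:threshold}, and the threshold for 2-designs under unrestricted feedback, remain open.

\begin{thebibliography}{99}
\bibitem{mcclean} J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush, and H. Neven, Barren plateaus in quantum neural network training landscapes, Nat. Commun. \textbf{9}, 4812 (2018).
\bibitem{larocca} M. Larocca \emph{et al.}, Barren plateaus in variational quantum computing, Nat. Rev. Phys. \textbf{7}, 174 (2025).
\bibitem{arrasmith} A. Arrasmith, M. Cerezo, P. Czarnik, L. Cincio, and P. J. Coles, Effect of barren plateaus on gradient-free optimization, Quantum \textbf{5}, 558 (2021).
\bibitem{thanasilp} S. Thanasilp, S. Wang, M. Cerezo, and Z. Holmes, Exponential concentration in quantum kernel methods, Nat. Commun. \textbf{15}, 5200 (2024).
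\bibitem{source} R. Aghaei Saem, B. Tafreshi, Z. Holmes, and S. Thanasilp, Pitfalls when tackling the exponential concentration of parameterized quantum models, arXiv:2507.22054.
\bibitem{hinsche} M. Hinsche and J. Helsen, Single-copy stabilizer testing, STOC (2025).
\bibitem{anschuetz} E. R. Anschuetz and B. T. Kiani, Quantum variational algorithms are swamped with traps, Nat. Commun. \textbf{13}, 7760 (2022).
\bibitem{nietner} A. Nietner, Unifying (quantum) statistical and parametrized (quantum) algorithms, arXiv:2310.17716.
\bibitem{svw} J. Steinhardt, G. Valiant, and S. Wager, Memory, communication, and statistical queries, COLT (2016).
\bibitem{feldman} V. Feldman, A general characterization of the statistical query complexity, arXiv:1608.02198.
\bibitem{raz16} R. Raz, Fast learning requires good memory: A time-space lower bound for parity learning, FOCS (2016).
\bibitem{raz17} R. Raz, A time-space lower bound for a large class of learning problems, FOCS (2017).
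\bibitem{grt} S. Garg, R. Raz, and A. Tal, Extractor-based time-space lower bounds for learning, STOC (2018).
\bibitem{gkr} S. Garg, P. K. Kothari, and R. Raz, Time-space tradeoffs for distinguishing distributions and applications to security of Goldreich's PRG, arXiv:2002.07235.
\bibitem{planted} S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan, A unified approach to memory-sample tradeoffs for detecting planted structures, arXiv:2603.00770.
\bibitem{highdim} Memory-sample tradeoffs in high-dimensional statistics, arXiv:2612.42591.
\bibitem{lrz} Q. Liu, R. Raz, and W. Zhan, Memory-sample lower bounds for learning with classical-quantum hybrid memory, arXiv:2303.00209.
\bibitem{qparity} Fast learning requires good memory, even quantum memory: A tight time-space lower bound for parity learning, arXiv:2612.45339.
\bibitem{cchl} S. Chen, J. Cotler, H.-Y. Huang, and J. Li, Exponential separations between learning with and without quantum memory, arXiv:2111.05881.
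\bibitem{cgy} S. Chen, W. Gong, and Q. Ye, Optimal tradeoffs for estimating Pauli observables, arXiv:2404.19105.
\bibitem{as} S. Arunachalam and L. Schatzki, Optimal stabilizer testing and learning with limited quantum memory, arXiv:2607.02444.
\bibitem{tao} Y. Tao and H. Shen, Structural lower bounds for quantum property estimation with persistent memory, arXiv:2611.05792.
\bibitem{sun} X. Sun and J. Wang, $\mathsf{AC}^0\not\subseteq\mathsf{BQAC}^0/\mathsf{qpoly}$ via sublinear-degree Pauli approximation, arXiv:2611.34803.
\bibitem{choi} M.-D. Choi, A Schwarz inequality for positive linear maps on $C^*$-algebras, Illinois J. Math. \textbf{18}, 565 (1974).
\bibitem{mub} S. Bandyopadhyay, P. O. Boykin, V. Roychowdhury, and F. Vatan, A new proof for the existence of mutually unbiased bases, Algorithmica \textbf{34}, 512 (2002).
\bibitem{kr} A. Klappenecker and M. R\"otteler, Mutually unbiased bases are complex projective 2-designs, ISIT (2005).
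\bibitem{montanaro} A. Montanaro, Learning stabilizer states by Bell sampling, arXiv:1707.04012.
\bibitem{nakata} Y. Nakata, M. Koashi, and M. Murao, Generating a state $t$-design by diagonal quantum circuits, New J. Phys. \textbf{16}, 053043 (2014).
\end{thebibliography}

\appendix

\section{Preliminaries}

This appendix collects standard facts. We write $\|\cdot\|$ for the operator norm, $(y)_+=\max(y,0)$ and $d=2^n$.

\subsection{Hypothesis testing}

We have $\tv(\PP,\PP')=\sum_y(\PP(y)-\PP'(y))_+$. The best test between two equally likely hypotheses $\PP$ and $\PP'$ succeeds with probability $\frac12+\frac12\tv(\PP,\PP')$. Post-processing does not increase $\tv$.

\begin{lemma}\label{lem:hybrid}
Let $\PP$ and $\PP'$ generate a finite sequence $y_1,y_2,\dots$ using conditional laws $\PP_i(\cdot|y_{<i})$ and $\PP'_i(\cdot|y_{<i})$. Then
\begin{equation}
\tv(\PP,\PP')\le\sum_i\E_{y_{<i}\sim\PP'}\,\tv\big(\PP_i(\cdot|y_{<i}),\PP'_i(\cdot|y_{<i})\big)\;.
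\end{equation}
\end{lemma}
\begin{proof}
Let the $i$th hybrid use $\PP'$ for the first $i$ entries and $\PP$ afterwards. The distance between hybrids $i-1$ and $i$ is the $i$th summand. Apply the triangle inequality.
\end{proof}

\subsection{An operator Jensen inequality}

\begin{lemma}\label{lem:jensen}
Let $\Psi_x$ be finitely many CP maps with $\sum_x\Psi_x(\id)\le z\id$, where $z>0$. For $Y_x\ge0$ and $0<a<1$,
\begin{equation}
\sum_x\Psi_x(Y_x^a)\le z^{1-a}\Big(\sum_x\Psi_x(Y_x)\Big)^a\;.
\end{equation}
\end{lemma}
\begin{proof}
The function $y^a$ is operator concave, so the Davis--Choi inequality~\cite{choi} gives $\Psi(Y^a)\le\Psi(Y)^a$ for every unital CP map $\Psi$ and every $Y\ge0$. Apply it at $c=0$ to the unital map
\[
\Big(\bigoplus_xY_x\Big)\oplus c\;\longmapsto\; z^{-1}\sum_x\Psi_x(Y_x)+c\Big(\id-z^{-1}\sum_x\Psi_x(\id)\Big)\;.\qedhere
\]
\end{proof}

\subsection{State designs}

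A family of pure states is a $p$-design with relative error $\xi$ if $\E_{\alv}\rho(\alv)^{\otimes p}$ lies between $1-\xi$ and $1+\xi$ times $\Pi_{\rm sym}/\binom{d+p-1}{p}$. Here $\Pi_{\rm sym}$ projects onto the symmetric subspace. The design is exact if $\xi=0$. A $p$-design is also a design of every lower order.

\begin{lemma}\label{lem:design}
Let $\rf=\id/d$. An exact 2-design is $(n/2,2)$-concentrated. A 2-design with relative error $\xi\le1$ satisfies Eqs.~\eqref{eq:conc} and~\eqref{eq:flat} with $2^{-b}=\sqrt{3\xi+2/d}$ and $\kappa=4$. An exact $p$-design satisfies $\E_{\alv}(\Tr[M\rho(\alv)])^p\le p!\,(\Tr[M\rf])^p$ for all $M\ge0$.
\end{lemma}
\begin{proof}
Put $X=\Tr[M\rho(\alv)]$ and $\mu=\Tr M/d$. For an exact $p$-design, $\E X^p\le(\Tr M)^p/\binom{d+p-1}{p}\le p!\,\mu^p$. For an exact 2-design and $0\le M\le\id$, we have $\E X=\mu$ and
\[
\E X^2=\frac{(\Tr M)^2+\Tr M^2}{d(d+1)}\le\mu^2+\frac1d\;.
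\]
With relative error $\xi$, these bounds give $\E X^2\le4\mu^2$ and
\[
\E(X-\mu)^2\le(1+\xi)(\mu^2+1/d)-2(1-\xi)\mu^2+\mu^2\le3\xi+2/d\;.
\]
In both cases Eq.~\eqref{eq:conc} follows from the Cauchy--Schwarz inequality.
\end{proof}

\section{Indistinguishability for any number of outcomes}\label{app:proof}

We first analyze one shot and then prove a general bound, Theorem~\ref{thm:formal}, from which Theorem~\ref{thm:main} follows. Corollaries~\ref{cor:post-formal} and~\ref{cor:walk-formal} are the formal versions of Corollaries~\ref{cor:post} and~\ref{cor:walk}. Throughout, we assume Eq.~\eqref{eq:conc}, fix real numbers $K\ge1$ and $k>1$, and write
\begin{equation}
\lambda=2^{-b},\qquad W=2^S,\qquad D=2^Q,\qquad a=1-1/k\;.
\end{equation}

\subsection{One shot}

Let $\{\Lambda_x\}$ be an instrument from the register and one copy to the register. Define CP maps $\TC_x^{\alv}$ on register operators by
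\begin{equation}
\Tr[\tau\,\TC^{\alv}_x(F)]=\Tr[F\,\Lambda_x(\tau\otimes\rho(\alv))]\qquad\text{for all }\tau,F\;.
\end{equation}
Define $\TC_x^0$ in the same way using $\rf$. Both families sum to unital maps. In particular, the numbers $\mu_x=\Tr\TC_x^0(\id)$ sum to $D$.

Call $x$ \emph{light} for $\alv$ if $K\TC_x^0-\TC_x^{\alv}$ is CP, and \emph{heavy} otherwise. For $Q=0$, light means $p_x(\alv)\le K\mu_x$. Whatever the state of the register, a heavy outcome has probability at most
\begin{equation}
h(\alv)=\Big\|\sum_{x\text{ heavy}}\TC_x^{\alv}(\id)\Big\|\le1\;.
\end{equation}

\begin{lemma}[Heavy outcomes are rare]\label{lem:heavy}
Let $p\ge2$. Suppose that $\E_{\alv}(\Tr[M\rho(\alv)])^p\le\kappa_p(\Tr[M\rf])^p$ for all $M\ge0$. Then $\E_{\alv}h(\alv)\le\kappa_pD\,(D^2/K)^{p-1}$.
\end{lemma}
\begin{proof}
Taking $M$ to be the projector onto the kernel of $\rf$ shows that, almost surely, $\rho(\alv)$ is at most a finite multiple of $\rf$. Let $C_x^{\alv}$ and $C_x^0$ be the $D^2\times D^2$ Choi matrices of $\TC_x^{\alv}$ and $\TC_x^0$. They are the images of $\rho(\alv)$ and $\rf$ under the same positive linear map, so the support of $C_x^{\alv}$ lies in that of $C_x^0$. Put $r_x(\alv)=\Tr[(C_x^0)^{-1}C_x^{\alv}]$, with the inverse taken on the support. Then $C_x^{\alv}\le r_x(\alv)C_x^0$, so every heavy $x$ has $r_x(\alv)>K$.

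Both $r_x(\alv)$ and $u_x(\alv)=\Tr\TC_x^{\alv}(\id)$ have the form $\Tr[M\rho(\alv)]$ with $M\ge0$. At $\rf$, the first is at most $D^2$ and the second equals $\mu_x$. H\"older's inequality gives
\[
\E_{\alv}h\le\sum_x\frac{\E_{\alv}[u_xr_x^{p-1}]}{K^{p-1}}\le\sum_x\frac{(\E_{\alv}u_x^p)^{1/p}(\E_{\alv}r_x^p)^{1-1/p}}{K^{p-1}}\le\kappa_p\Big(\frac{D^2}{K}\Big)^{p-1}\sum_x\mu_x\;.\qedhere
\]
\end{proof}

\begin{lemma}[Bounded tests]\label{lem:dev}
Let $0\le F_x\le\id$ be independent of $\alv$, and put $\Delta(\alv)=\sum_x(\TC_x^{\alv}-\TC_x^0)(F_x)$. Then $\E_{\alv}\|\Delta(\alv)\|\le2D^2\lambda$.
\end{lemma}
\begin{proof}
For a unit vector $\ket u$ of the register, $\bra u\Delta\ket u=\Tr[M_u(\rho(\alv)-\rf)]$, where $M_u=\bra u\sum_x\Lambda_x^\dagger(F_x)\ket u$ lies between $0$ and $\id$. Hence $\E_{\alv}|\bra u\Delta\ket u|\le\lambda$. For $i\ne l$ we have $\Delta_{il}=\frac12\sum_{\omega^4=1}\bar\omega\bra{u_\omega}\Delta\ket{u_\omega}$, with $\ket{u_\omega}=(\ket i+\omega\ket l)/\sqrt2$. Every entry of $\Delta$ therefore has expected modulus at most $2\lambda$. Sum over the $D^2$ entries.
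\end{proof}

The next lemma is the key step. Its error is controlled by the \emph{average} size $m$ of the test, which may be far smaller than $\lambda$.

\begin{lemma}[Fractional powers of arbitrary tests]\label{lem:key}
Let $F_x\ge0$ be independent of $\alv$. Put $A=\sum_x\TC_x^0(F_x)$ and $m=\sum_x\mu_x\Tr F_x$. There is a function $e(\alv)\ge0$ such that
\begin{equation}
\sum_{x\text{ light}}\TC_x^{\alv}(F_x^a)\le A^a+e(\alv)\id\;,\qquad \E_{\alv}e(\alv)\le\gamma\,m^a\;,\qquad\gamma=3D^2\sqrt{K^k\lambda}\;.
\end{equation}
\end{lemma}
\begin{proof}
If $m=0$, each $x$ has $F_x=0$ or $\TC_x^0=0$, so the left-hand side vanishes. Assume $m>0$ and set $H=\sqrt{K^k/\lambda}\ge1$. Call $x$ \emph{large} if $\Tr F_x>Hm$, and \emph{small} otherwise. This division does not depend on $\alv$, and $\sum_{x\text{ large}}\mu_x\le1/H$.

For small $x$ we have $F_x^a\le(Hm)^a\id$. Let $\Delta(\alv)$ be the operator of Lemma~\ref{lem:dev} for the test equal to $F_x^a/(Hm)^a$ on small $x$ and to zero on large $x$. We drop the lightness restriction on small outcomes and use it on large ones:
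\begin{equation}\label{eq:split}
\sum_{x\text{ light}}\TC_x^{\alv}(F_x^a)\le\sum_{x\text{ small}}\TC_x^0(F_x^a)+K\sum_{x\text{ large}}\TC_x^0(F_x^a)+(Hm)^a\|\Delta(\alv)\|\,\id\;.
\end{equation}
Let $c_x=1$ for small $x$ and $c_x=K^k$ for large $x$. Set $\Psi_x=c_x\TC_x^0$ and $Y_x=F_x/c_x$. Since $(K^k)^{1-a}=K$, the first two terms on the right of Eq.~\eqref{eq:split} add up to $\sum_x\Psi_x(Y_x^a)$. Moreover, $\sum_x\Psi_x(Y_x)=A$ and $\sum_x\Psi_x(\id)\le(1+K^k/H)\id$. By Lemma~\ref{lem:jensen} and the bound $\|A\|\le\Tr A\le m$, those two terms add up to at most
\[
(1+K^k/H)^{1/k}A^a\le A^a+(K^k/H)\,m^a\id\;.
\]
Take $e(\alv)=m^a\big(K^k/H+H\|\Delta(\alv)\|\big)$. Lemma~\ref{lem:dev} gives $\E_{\alv}e\le(1+2D^2)\sqrt{K^k\lambda}\;m^a\le\gamma m^a$.
\end{proof}

\subsection{Many shots}

\begin{theorem}[General version of Theorem~\ref{thm:main}]\label{thm:formal}
Assume Eq.~\eqref{eq:conc}. Consider an $(N,S,Q,R)$-estimator such that $\E_{\alv}h(\alv)\le\eta$ for each instrument that it may apply to a copy. Then
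\begin{equation}\label{eq:formal}
\E_{\alv}\,\tv(\PP_{\alv},\Pf)\le(N-1)\eta+2N^2RD^2W^{1/k}\lambda+3(N-1)^2D^4W^{2/k}\sqrt{K^k\lambda}\;.
\end{equation}
If every memory value may select its own instrument, so that $R$ limits only the estimate, the same bound holds with $\eta$ replaced by $W^{1/k}\eta$.
\end{theorem}

The proof compares the true run with a truncated one, as in Refs.~\cite{raz17,grt,lrz}. Those works track the correlation of the posterior with a target. We instead track a fractional power of the operator that gives the probability of reaching a target memory value. A backward induction on operators, with a different potential, is also used in Ref.~\cite{tao}.

\begin{proof}
Write $\TC^{\alv}_{t,v,x}$ and $\TC^0_{t,v,x}$ for the maps of the instrument selected by $v$ at step $t$. Write $\UC_{t,v,x,w}$ for the adjoint of the update map with outcome $w$, so that $\sum_w\UC_{t,v,x,w}(\id)=\id$. Let $\tau_t(w)$ be the unnormalized register state when the memory equals $w$ after $t$ steps on $\rho(\alv)$. It obeys
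\begin{equation}\label{eq:forward}
\Tr[\tau_t(w)F]=\sum_{v,x}\Tr\big[\tau_{t-1}(v)\,\TC^{\alv}_{t,v,x}(\UC_{t,v,x,w}(F))\big]\qquad\text{for all }F\;.
\end{equation}
Only the initial memory value $v_0$ has $\tau_0(v_0)\neq0$. Let $\pi_t(v)$ be the probability of memory value $v$ after $t$ steps on $\rf$. By concavity,
\begin{equation}\label{eq:concave}
\sum_v\pi_t(v)^a\le W^{1/k}\;.
\end{equation}

\medskip
\noindent\underline{(1) Truncate the run.}
Set $\widehat\tau_0=\tau_0$. For $1\le t\le N-1$, obtain $\widetilde\tau_t$ from $\widehat\tau_{t-1}$ by Eq.~\eqref{eq:forward}, with the sum restricted to light $x$. Then obtain $\widehat\tau_t(w)$ by multiplying $\widetilde\tau_t(w)$ by a scalar in $[0,1]$, so that its trace becomes $\min\{\Tr\widetilde\tau_t(w),\pi_t(w)^a\}$. We call this \emph{capping}. Finally, obtain $\widehat\tau_N$ from $\widehat\tau_{N-1}$ by Eq.~\eqref{eq:forward} without modification. For every $\alv$,
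\begin{equation}\label{eq:cap}
0\le\widehat\tau_t(v)\le\tau_t(v)\quad(t\le N)\;,\qquad\Tr\widehat\tau_t(v)\le\pi_t(v)^a\quad(t\le N-1)\;.
\end{equation}
For a set $B$ of memory values, write $\widehat\pi_t(B)=\sum_{v\in B}\Tr\widehat\tau_t(v)$.

Given a time $u\le N$ and a set $B$, define operators backwards in time by
\begin{equation}\label{eq:backward}
A_u(w)=\begin{cases}\id&w\in B\\0&w\notin B\end{cases}\;,\qquad F_{t,v,x}=\sum_w\UC_{t,v,x,w}(A_t(w))\;,\qquad A_{t-1}(v)=\sum_x\TC^0_{t,v,x}(F_{t,v,x})\;.
\end{equation}
These operators lie between $0$ and $\id$ and do not depend on $\alv$. They are additive in $B$ and equal $\id$ when $B$ contains all values. They also satisfy $\Tr[\tau_0(v_0)A_0(v_0)]=\pi_u(B)$.

\medskip
\noindent\underline{(2) Show that no set of memory values gains much probability.}
Fix $u$ and $B$. Let $\Delta_{t,v}(\alv)$ be the operator of Lemma~\ref{lem:dev} for the test $\{F_{t,v,x}\}_x$. Truncation only removes positive terms, so for $1\le t\le u$,
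\begin{align}
\sum_w\Tr[\widehat\tau_t(w)A_t(w)]&\le\sum_v\Tr\Big[\widehat\tau_{t-1}(v)\sum_x\TC^{\alv}_{t,v,x}(F_{t,v,x})\Big]\nonumber\\
&\le\sum_v\Tr[\widehat\tau_{t-1}(v)A_{t-1}(v)]+\sum_v\pi_{t-1}(v)^a\|\Delta_{t,v}(\alv)\|\;,
\end{align}
where the second line uses Eq.~\eqref{eq:cap}. Telescoping over $t$, and applying Lemma~\ref{lem:dev} and Eq.~\eqref{eq:concave}, gives $\E_{\alv}(\widehat\pi_u(B)-\pi_u(B))_+\le2ND^2W^{1/k}\lambda$. Hence every partition $\{B_i\}$ of the memory values into at most $R$ classes satisfies
\begin{equation}\label{eq:zeta}
\E_{\alv}\sum_i\big(\widehat\pi_u(B_i)-\pi_u(B_i)\big)_+\le\zeta\;,\qquad\zeta=2NRD^2W^{1/k}\lambda\;.
\end{equation}

\medskip
\noindent\underline{(3) Bound the probability lost to heavy outcomes.}
At step $t\le N-1$, let $B_i$ be the set of memory values that select the $i$th instrument, and let $h_i$ be the function $h$ of that instrument. Since $h_i\le1$, the loss is at most
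\[
\sum_i\widehat\pi_{t-1}(B_i)h_i(\alv)\le\sum_i\pi_{t-1}(B_i)h_i(\alv)+\sum_i\big(\widehat\pi_{t-1}(B_i)-\pi_{t-1}(B_i)\big)_+\;.
\]
Its expectation is at most $\eta+\zeta$. With unrestricted feedback we instead bound the loss by $\sum_v\pi_{t-1}(v)^ah_v(\alv)$, whose expectation is at most $W^{1/k}\eta$.

\medskip
\noindent\underline{(4) Bound the probability lost to capping.}
Fix $1\le u\le N-1$ and a memory value $s$, and take $B=\{s\}$ in Eq.~\eqref{eq:backward}. Let $m_{t,v,s}$ and $e_{t,v,s}(\alv)$ be given by Lemma~\ref{lem:key} for the test $\{F_{t,v,x}\}_x$. Lemma~\ref{lem:jensen} with $z=1$ gives $\sum_w\UC_{t,v,x,w}(A_t(w)^a)\le F_{t,v,x}^a$. Therefore, for $1\le t\le u$,
\begin{align}
\sum_w\Tr[\widetilde\tau_t(w)A_t(w)^a]&\le\sum_v\Tr\Big[\widehat\tau_{t-1}(v)\sum_{x\text{ light}}\TC^{\alv}_{t,v,x}(F_{t,v,x}^a)\Big]\nonumber\\
&\le\sum_v\Tr[\widehat\tau_{t-1}(v)A_{t-1}(v)^a]+\sum_v\pi_{t-1}(v)^a\,e_{t,v,s}(\alv)\;.
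\end{align}
These inequalities telescope because $\widehat\tau_t\le\widetilde\tau_t$. At $t=u$ the left-hand side is $\Tr\widetilde\tau_u(s)$. At time zero, concavity gives $\Tr[\tau_0(v_0)A_0(v_0)^a]\le\pi_u(s)^a$, which is exactly the cap. The expected loss at $(u,s)$ is thus
\begin{equation}\label{eq:caploss}
\E_{\alv}\big(\Tr\widetilde\tau_u(s)-\pi_u(s)^a\big)_+\le\gamma\sum_{t=1}^u\sum_v\big(\pi_{t-1}(v)\,m_{t,v,s}\big)^a\;.
\end{equation}
As $s$ varies, the operators $F_{t,v,x}$ sum to $\id$. Hence $\sum_sm_{t,v,s}=D\sum_x\mu_x=D^2$, and so $\sum_{v,s}\pi_{t-1}(v)m_{t,v,s}=D^2$. There are $W^2$ pairs $(v,s)$, so concavity gives
\[
\sum_{v,s}\big(\pi_{t-1}(v)\,m_{t,v,s}\big)^a\le W^{2/k}D^{2a}\le W^{2/k}D^2\;.
\]
There are $N(N-1)/2\le(N-1)^2$ pairs with $1\le t\le u\le N-1$. Summing Eq.~\eqref{eq:caploss} over $u$ and $s$ bounds the total expected loss from capping by $(N-1)^2\gamma D^2W^{2/k}$.

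\medskip
\noindent\underline{(5) Combine the bounds.}
Let $B_y$ be the set of final memory values that give the estimate $y$. By Eq.~\eqref{eq:cap}, $\PP_{\alv}(y)\ge\widehat\pi_N(B_y)$. Since $\Pf(y)=\pi_N(B_y)$,
\[
\tv(\PP_{\alv},\Pf)\le\Big(1-\sum_y\widehat\pi_N(B_y)\Big)+\sum_y\big(\widehat\pi_N(B_y)-\pi_N(B_y)\big)_+\;.
\]
The first term is the total loss bounded in parts (3) and (4). The second has expectation at most $\zeta$ by Eq.~\eqref{eq:zeta}. Altogether we obtain $(N-1)\eta+N\zeta+(N-1)^2\gamma D^2W^{2/k}$, which is Eq.~\eqref{eq:formal}. The alternative bound in part (3) gives the statement for unrestricted feedback.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $g=b^2/(32(S+b))$, $K=2^g$ and $k=b/(2g)\ge16$. Then
\[
\sqrt{K^k\lambda}=2^{-b/4}\;,\qquad W^{2/k}=2^{bS/(8(S+b))}\le2^{b/8}\;,\qquad g\le b/32\;.
\]
Let $y=ND^32^{-g}$. By Lemma~\ref{lem:heavy} with $p=2$, the first term of Eq.~\eqref{eq:formal} is at most $\kappa y$. Since $R\le2^{b/2}$, the other two add up to at most $5N^2D^42^{-b/8}\le5y^2$. Taking $M=\id$ in Eq.~\eqref{eq:flat} shows that $\kappa\ge1$. If $y\ge1/3$, the claimed bound $3\kappa y$ is trivial. Otherwise $\kappa y+5y^2\le3\kappa y$.

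For $N=1$ and $Q=0$, take $\eta=1$ and let $k\to\infty$ in Eq.~\eqref{eq:formal}.
\end{proof}

Substituting $b=n/2$ and $\kappa=2$ from Lemma~\ref{lem:design} gives Eq.~\eqref{eq:design}.

\subsection{Consequences}

\begin{corollary}[No post-processing, formal]\label{cor:post-formal}
Suppose that every pair of state family and estimator that a procedure may choose satisfies $\E_{\alv}\tv(\PP_{\alv},\Pf)\le\varepsilon$. Define the fixed transcript by replacing each family with its state $\rf$. Then the expected distance between the true and fixed transcripts is at most $N_\ell\varepsilon$. With probability at least $1-\sqrt{N_\ell\varepsilon}$ over $\alv$, every test between them, including one that depends on $\alv$, succeeds with probability at most $\frac12+\frac12\sqrt{N_\ell\varepsilon}$.
\end{corollary}
\begin{proof}
Condition on the seed and apply Lemma~\ref{lem:hybrid} with $\PP'$ the law of the fixed transcript. This law does not depend on $\alv$, so we may average over $\alv$ separately for each history $y_{<i}$. Each term is then at most $\varepsilon$. The last claim is Markov's inequality.
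\end{proof}

Under the assumptions of Corollary~\ref{cor:post}, the exponent $b^2/(32(S+b))$ is in $\omega(Q+\log n)$, so $N_\ell\varepsilon\in n^{-\omega(1)}$. If $S\in\OC(n)$, the exponent is in $\Omega(n)$. This proves Corollary~\ref{cor:post}.

\begin{corollary}[Random walk, formal]\label{cor:walk-formal}
Let $\rho(\thv)$ be $(b,\kappa)$-concentrated for $\thv$ uniform on a torus, and let $\thv^{(0)}$ be uniform. Suppose that
\[
\thv^{(t+1)}=\thv^{(t)}+\Phi\big(\widehat\ell_1,\dots,\widehat\ell_r\big)\;,
\]
where $\Phi$ is a fixed map and $\widehat\ell_i$ is the output of a fixed $(N,S,Q,R)$-estimator on $\rho(\thv^{(t)}+\boldsymbol s_i)$. The shifts $\boldsymbol s_i$ are fixed and $R\le2^{b/2}$. Let $\varepsilon$ be the right-hand side of Eq.~\eqref{eq:main}. Then $(\thv^{(0)},\dots,\thv^{(T)})$ is within total variation distance $rT\varepsilon$ of a random walk with independent, identically distributed increments that are independent of $\thv^{(0)}$.
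\end{corollary}
\begin{proof}
Take $\alv=\thv^{(0)}$. Every measured state is $\rho(\alv+\boldsymbol s)$, where $\boldsymbol s$ is determined by earlier estimates. For each fixed $\boldsymbol s$, translation invariance shows that this family is $(b,\kappa)$-concentrated around the same $\rf$. Apply Corollary~\ref{cor:post-formal} with $N_\ell=rT$. In the fixed transcript, every iteration runs the same estimators on fresh copies of $\rf$, so the increments are as claimed.
\end{proof}

This argument needs no assumption about the distribution of the later iterates.

\begin{corollary}[Unrestricted feedback]\label{cor:higher}
Let $\rho(\alv)$ be an exact $(n+1)$-design. Consider an estimator with unrestricted feedback whose estimate takes at most $2^{n/4}$ values. If $(S+n)(2Q+\log(2n+2))\le n^2/128$, then $\E_{\alv}\tv(\PP_{\alv},\Pf)\le6N^22^{-n/32}$.
\end{corollary}
\begin{proof}
Take $\lambda=2^{-n/2}$, $K=2(n+1)D^2$ and $k=n/(4\log K)$. The hypothesis gives $k\ge32$, $W^{2/k}\le2^{n/16}$ and $D^4\le2^{n/64}$. Also $\sqrt{K^k\lambda}=2^{-n/8}$. Lemmas~\ref{lem:design} and~\ref{lem:heavy} with $p=n+1$ allow $\eta=D2^{-n}$, because $(n+1)!\le(n+1)^n$. In the second statement of Theorem~\ref{thm:formal}, the three terms are then at most $1$, $2$ and $3$ times $N^22^{-n/32}$.
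\end{proof}

\section{Exact 2-designs that attain the threshold}\label{app:converse}

\begin{theorem}[Formal version of Theorem~\ref{thm:converse}]\label{thm:converse-formal}
Let $1\le j\le n/2$ be an integer. There are an exact 2-design $\rho(\alv)$ on $n$ qubits and a bit $\chi(\alv)$ with $\Pr[\chi=1]\in[1/3,2/3]$ with the following property. Two estimators, each with $S\in\OC(n^2/j)$ and no classical feedback, output $\chi(\alv)$ with probability $1-\OC(2^{-n})$:
\begin{enumerate}
\item[(a)] one with $Q=0$ and $N\in\OC(4^jn)$, which measures the same POVM on every copy;
\item[(b)] one with $Q=j$ and $N\in\OC(n)$.
\end{enumerate}
Let $S^*$ be the least $S$ for which some exact 2-design and some $(N,S,Q,2^{n/4})$-estimator have $\E_{\alv}\tv(\PP_{\alv},\Pf)\ge1/4$. Then Eq.~\eqref{eq:threshold} holds for all large $n$, whenever $N\ge n^2$ and $Q+\log N\le n/1000$.
\end{theorem}

The construction combines mutually unbiased bases with random diagonal phases~\cite{nakata}. Estimator (a) is a rank test in the spirit of Ref.~\cite{hinsche}. Estimator (b) uses Bell sampling~\cite{montanaro} on part of each copy, as in Ref.~\cite{as}. The memory saving comes from making the hidden structure linear over a field with $2^j$ elements while keeping an exact design.

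\begin{proof}
Let $q=2^j$ and $\FF=\FF_q$. For $y=(y_1,y_2)\in\FF^2$, define the real Pauli operator
\[
P_y\ket u=(-1)^{\operatorname{tr}(y_2u)}\ket{u+y_1}\qquad(u\in\FF)
\]
on $j$ qubits, where $\operatorname{tr}:\FF\to\FF_2$ is the field trace. We have $P_yP_{y'}=\pm P_{y+y'}$.

We use the following known facts~\cite{mub,kr}. For each of the $q+1$ lines $L\subset\FF^2$ through the origin, the operators $\{P_y\}_{y\in L}$ commute and have one-dimensional joint eigenspaces. If $\ket{s_L}$ is a joint eigenvector, the eigenbasis consists, up to phases, of the vectors $P_y\ket{s_L}$ with $y\in\FF^2/L$. These $q+1$ bases are mutually unbiased, and their union is an exact 2-design. Since the $P_y$ are real, the complex conjugate of $\ket{s_L}$ is also a joint eigenvector. It therefore equals $P_{c_L}\ket{s_L}$ up to a phase, for some $c_L\in\FF^2$.

\medskip
\noindent\underline{(1) Define the states.}
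Put $d_0=2^{n-j}$ and $\nu=\lceil(n-j)/j\rceil$. Identify $\{0,1\}^{n-j}$ with a subset $Z\subseteq\FF^\nu$ through an $\FF_2$-linear injection. Draw, uniformly and independently, a line $L$, an $\FF$-affine map $f(z)=Gz+f_0$ from $\FF^\nu$ to $\FF^2$, and angles $\vartheta_{il}\in[0,2\pi)$ for $i\le l$. Let $\varphi(z)=\sum_{i\le l}\vartheta_{il}z_iz_l$, where $z_i$ are the bits of $z$. With probability $d/(d+1)$, the state is
\begin{equation}\label{eq:state}
\ket\psi=\frac1{\sqrt{d_0}}\sum_{z\in Z}e^{i\varphi(z)}\ket z\otimes P_{f(z)}\ket{s_L}\;.
\end{equation}
Otherwise it is the exceptional state $\ket z\otimes P_{f(z)}\ket{s_L}$ for a uniform $z\in Z$. The variable $\alv$ records all these choices. Let $\chi(\alv)$ indicate whether $L$ lies in a fixed set of $q/2$ lines.

\medskip
\noindent\underline{(2) Check the design property.}
Regard bitstrings as integer vectors. The average of $e^{i(\varphi(z)+\varphi(z')-\varphi(w)-\varphi(w'))}$ vanishes unless $zz^T+z'z'^T=ww^T+w'w'^T$. The diagonal of this identity gives $z+z'=w+w'$. It follows that $(z-z')(z-z')^T=(w-w')(w-w')^T$, and hence $\{z,z'\}=\{w,w'\}$.

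For $z\ne z'$, the values $f(z)$ and $f(z')$ are independent and uniform given $L$. The two $j$-qubit states then average to $\id/q^2$. For $z=z'$ they are two copies of a state from a 2-design. Let $\mathsf X$ swap the two $n$-qubit copies, and let $\Pi=\sum_z\ket{zz}\bra{zz}\otimes\id$. The second moments of the state~\eqref{eq:state} and of the exceptional state are, respectively,
\[
(\id+\mathsf X)\Big(\frac{\id-\Pi}{d^2}+\frac{\Pi}{d_0^2\,q(q+1)}\Big)\qquad\text{and}\qquad(\id+\mathsf X)\frac{\Pi}{d_0\,q(q+1)}\;.
\]
Since $d=d_0q$, their mixture with weights $d/(d+1)$ and $1/(d+1)$ is $(\id+\mathsf X)/(d(d+1))$. The family is thus an exact 2-design. From now on we assume that the state is~\eqref{eq:state}, at a cost of $1/(d+1)$ in failure probability.

\medskip
\noindent\underline{(3) Learn an affine hull with little memory.}
Suppose that samples are uniform on an $\FF_2$-affine subspace $\mathcal A$ of $\FF^{\nu+1}$ or $\FF^{\nu+2}$. Store an affine basis of the $\FF$-affine hull of the samples seen so far. It has at most $\nu+3$ points and occupies $\OC(\nu^2j)\subseteq\OC(n^2/j)$ bits.

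As long as the hull does not contain $\mathcal A$, it meets $\mathcal A$ in the empty set or in a proper $\FF_2$-affine subspace. The next sample then enlarges it with probability at least $1/2$. At most $\nu+3\le n+3$ enlargements are possible. By a Chernoff bound, $Cn$ samples give the hull of $\mathcal A$ except with probability $4^{-n}$, for an absolute constant $C$.

\medskip
\noindent\underline{(4) Construct estimator (a).}
The POVM measures $z$, picks a uniform line $L'$, and measures the last $j$ qubits in the basis of $L'$. It returns $z$, $L'$ and an outcome $y\in\FF^2/L'\cong\FF$.

Given $L'=L$, the pair $(z,y)$ is uniform on the graph over $Z$ of the $\FF$-affine map $f\bmod L$. Its hull does not contain the direction $(0,1)$. Given any $L'\ne L$, unbiasedness makes $(z,y)$ uniform on $Z\times\FF$, whose hull does contain that direction.

The estimator tests the $q+1$ candidates one after another and reuses its memory. It spends $C'(q+1)n$ shots on each candidate, ignoring shots taken in other bases. For a large enough constant $C'$, at least $Cn$ of these shots are relevant except with probability $4^{-n}$. By part (3), the estimator finds $L$ except with probability $\OC(q4^{-n})$, using $\OC(q^2n)$ shots.

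\medskip
\noindent\underline{(5) Construct estimator (b).}
On odd steps, measure $z$ and move the last $j$ qubits into the register. On even steps, measure $z'$. Then measure the register and the last $j$ qubits in the Bell basis
\[
q^{-1/2}\sum_uP_y\ket u\otimes\ket u\;,\qquad y\in\FF^2\;.
\]
On $\ket\phi\otimes\ket{\phi'}$, outcome $y$ has probability $|\bra{\overline{\phi'}}P_y^\dagger\ket\phi|^2/q$, where the bar denotes complex conjugation. In our case this equals $1/q$ for $y\in f(z)+f(z')+c_L+L$ and vanishes otherwise. In characteristic two, $f(z)+f(z')=G(z+z')$. Hence $(z+z',y)$ is uniform on
\[
\mathcal A=\{(w,y):w\in Z,\ y\in Gw+c_L+L\}\;.
\]
The directions of the form $(0,y)$ in the $\FF$-affine hull of $\mathcal A$ are exactly those with $y\in L$. By part (3), $Cn$ pairs of copies determine $L$ except with probability $4^{-n}$.

\medskip
\noindent\underline{(6) Deduce the threshold.}
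Each value of $\chi$ has probability at least $1/3$. The output of either estimator therefore has expected distance at least $1/3-\OC(2^{-n})$ from every $\alv$-independent distribution.

Given $Q$ and $N\ge n^2$, take $j=\max\{Q,\lfloor\frac18\log N\rfloor\}$. If $j=Q$, use estimator (b). Otherwise use estimator (a), which needs $\OC(N^{1/4}n)$ shots. For large $n$ both fit within $N$ shots, so $S^*\in\OC(n^2/(Q+\log N))$.

Conversely, by Eq.~\eqref{eq:design}, an expected distance of $1/4$ requires
\[
\frac{n^2}{128S+64n}\le3Q+\log(24N)\le3(Q+\log N)\;.
\]
Thus $S^*\ge n^2/(384(Q+\log N))-n/2$. This is in $\Omega(n^2/(Q+\log N))$ when $Q+\log N\le n/1000$.
\end{proof}

\end{document}
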